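\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\re{{\mathbb{R}}}
\def\cP{{\cal P}}
\def\um{\underline{m}}
\def\om{\overline{m}}

\title{{\bf Iteration Complexity in the Euclidean Norm for Convex Quadratic
Functions and Linear Systems with Unknown Spectrum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $k$ gradients, the best fixed-step method tuned to a matrix $H$ reduces
the Euclidean distance to the solution of $Hx=b$ by a factor $\delta_k(H)$.
This paper determines how many gradients are needed to do the same, up to a
constant factor, when nothing is known about the spectrum and the condition
number is arbitrary. For symmetric $H$ the answer is exactly
$\lceil 3k/2\rceil$. A new Krylov method attains this number, and with one
gradient fewer no deterministic method can guarantee any reduction.
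For methods that may increase the distance only by a bounded factor the answer
is $2k$, and the conjugate gradient method is optimal.
For nonsymmetric $H$ the answer is also $2k$, whereas GMRES can need a number
of steps proportional to the dimension, even for $k=2$.
In addition, the worst-case Euclidean error of the conjugate gradient method
is found exactly for every spectrum and every step.
\end{abstract}

\noindent
{\bf Key words:} Convex quadratic optimization, iteration complexity,
Euclidean error, conjugate gradient method, GMRES

\section{Introduction}

Let $H\in\re^{n\times n}$ be nonsingular, let $g(x):=Hx-b$, and let
$x^*:=H^{-1}b$. If $H$ is symmetric positive definite, then $g$ is the
gradient of the strictly convex quadratic function
$f(x)=\frac12x^THx-b^Tx$. The name ``gradient'' is kept for all $H$.
Given a starting point $x^0\ne x^*$, the {\em relative error} of a point $x$ is
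$$
\|x-x^*\|_2\ /\ \|x^0-x^*\|_2 .
$$

A fixed-step method generates
$$
x^j=x^0-\sum_{i<j}h_{j,i}\,g(x^i),\qquad 1\le j\le k,
\leqno(FSM)
$$
with numbers $h_{j,i}$ chosen in advance. Examples are the methods of Polyak
\cite{polyak} and Nesterov \cite{nesterov}, averages of their iterates, and
the Chebyshev iteration. Let $\cP_k$ be the set of real polynomials $p$ of
degree at most $k$ with $p(0)=1$. Then $x^k-x^*=p(H)(x^0-x^*)$ for some
$p\in\cP_k$, and every $p\in\cP_k$ occurs. With complete knowledge of $H$,
the smallest relative error that $k$ steps of an $(FSM)$ can guarantee is
therefore
$$
\delta_k(H):=\min_{p\in\cP_k}\|p(H)\|_2 .
$$

Hagedorn and Jarre \cite{hj} assume known bounds $0<\um<\om$ for the
eigenvalues of the Hessian. With $\kappa:=\om/\um\ge28$ and
$\epsilon\le1/\kappa$, they obtain a relative error $\epsilon$ from
$1+\lceil\sqrt{2\kappa}\,\ln(2/\epsilon)\rceil$ steps of Polyak's method.
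They also point out two difficulties. The number $\um$ is often unavailable.
And the conjugate gradient method $(CG)$, which does not need $\um$, has its
optimal estimate in the norm $\|x\|_H=\sqrt{x^THx}$ and not in the Euclidean
norm. Converting that estimate bounds the relative error by
$\sqrt\kappa\,\delta_k(H)$. The corresponding bound for minimal residual
methods is $\|H\|_2\|H^{-1}\|_2\,\delta_k(H)$. Both may be useless, since
$\delta_k(H)$ can be small for a small $k$ while the condition number is
arbitrarily large. This leads to the question studied here:

\begin{quote}
How many gradients does a method without spectral information need in order
to reach a relative error $O(\delta_k(H))$ for all $H$?
\end{quote}

Two new methods are used to answer it. Let $r^0:=-g(x^0)$, let
$K_k:=\hbox{span}\{r^0,Hr^0,\dots,H^{k-1}r^0\}$, and let $\Pi_k$ be the
orthogonal projector onto $K_k$. The ``Compressed Polynomial Method'' for
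symmetric $H$ selects
$$
\hat p\in\mathop{\rm argmin}_{p\in\cP_k}\ \|\Pi_k\,p(H)\,\Pi_k\|_2,
\leqno(CPM)
$$
and the ``Restricted Polynomial Method'' for general $H$ selects
$$
\hat p\in\mathop{\rm argmin}_{p\in\cP_k}\
\max\{\|p(H)v\| : v\in K_k,\ \|v\|\le1\}.
\leqno(RPM)
$$
In both cases a seminorm is minimized over an affine space of dimension $k$,
so a minimizer exists. Both methods return
$$
\hat x:=x^0+\hat q(H)r^0,\qquad\hbox{where}\qquad
\hat q(\lambda):=(1-\hat p(\lambda))/\lambda .
$$
Thus $\hat x-x^*=\hat p(H)(x^0-x^*)$. Exact arithmetic is assumed throughout.

\subsection{Main Results}

The answer consists of the next two theorems, whose parts correspond to each
other.

\begin{theorem}\label{thm1}
Let $k\ge1$ and $\delta:=\delta_k(H)<1$.
\begin{enumerate}
\item[(a)] If $H$ is symmetric (definite or not), then $(CPM)$ needs
$\lceil3k/2\rceil$ gradients, and its relative error is at most
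$\sqrt2\,\frac{1+\delta}{1-\delta}\,\delta$.
\item[(b)] If $H$ is symmetric positive definite, then the iterate $x^{2k-1}$
of $(CG)$ needs $2k$ gradients, and its relative error is at most
$\sqrt{1+\delta^2}\,\delta$.
\item[(c)] For arbitrary $H$, $(RPM)$ needs $2k$ gradients, and its relative
error is at most $\frac{1+\delta}{1-\delta}\,\delta$. This holds for every
norm on $\re^n$, if the same norm is used in $(RPM)$, in the relative error,
and (as operator norm) in $\delta_k(H)$.
\end{enumerate}
\end{theorem}

All three bounds are below $2\delta$ when $0<\delta\le1/6$. None of them
contains the condition number or the dimension.

A {\em deterministic method with $N$ gradients} evaluates $g$ at $N$ points and
then returns a point. Each of these points may be an arbitrary function of
$x^0$ and of the earlier gradients; it need not lie in a Krylov space.

\begin{theorem}\label{thm2}
Let $k\ge2$, $n\ge4k$, $\epsilon\in(0,1)$, and $x^0=0$. Let a deterministic
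method with $N$ gradients be given. In each of the following cases there is a
problem of the stated type with $\delta_k(H)\le\epsilon$ on which the relative
error of the method is at least $1-\epsilon$.
\begin{enumerate}
\item[(a)] $N=\lceil3k/2\rceil-1$, and $H$ is symmetric positive definite.
\item[(b)] $N=2k-1$, and $H$ is symmetric positive definite, provided that the
relative error of the method is bounded by some constant $C$ on all symmetric
positive definite problems in $\re^n$.
\item[(c)] $N=2k-1$, and $H$ is a (not necessarily symmetric) matrix with
positive eigenvalues.
\end{enumerate}
\end{theorem}

So none of the numbers in Theorem~\ref{thm1} can be lowered by one. Not
knowing the spectrum costs nothing in the norm $\|\cdot\|_H$, apart from the
one gradient that $(CG)$ spends on its last step length. In the Euclidean norm
it costs exactly the factor $3/2$. The relative error of $(CG)$ never exceeds
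$1$, so part (b) shows that $(CG)$ pays the factor $2$. It also shows that
every method that pays less must move arbitrarily far away from $x^*$ on some
other problem.

The behavior of $(CG)$ can be described exactly. For a compact set
$\Sigma\subset(0,\infty)$, let $E_N(\Sigma)$ be the supremum of the relative
error after $N$ steps of $(CG)$, taken over all problems with a symmetric $H$
whose eigenvalues lie in $\Sigma$. For
$\Lambda=\{\lambda_0<\dots<\lambda_N\}$ and $0\le c\le\lambda_0$ put
$$
\ell_i:=\prod_{j\ne i}\frac{\lambda_j}{\lambda_j-\lambda_i},\qquad
w_c(\lambda):=\frac{2\sqrt{c(\lambda-c)}}{\lambda},\qquad
G_\Lambda(c):=\sum_{i=0}^N|\ell_i|\,w_c(\lambda_i).
$$

\begin{theorem}\label{thm3}
(a) If $\Sigma$ has more than $N$ points, then
$$
\frac1{E_N(\Sigma)}=\inf_{\Lambda\subset\Sigma,\ |\Lambda|=N+1}\ \
\max_{0\le c\le\lambda_0}\ G_\Lambda(c).
$$
If $\Sigma$ is the spectrum of $H$, then $E_N(\Sigma)$ is attained by this $H$
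and a suitable $x^0$.

(b) Let $\rho:=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then
$E_N([\um,\om])\le4\rho^N/(1+\rho^{2N})$ for all $N$. Moreover,
$C(\kappa):=\lim_{N\to\infty}E_N([\um,\om])/(2\rho^N)$ exists and satisfies
$$
\frac1{C(\kappa)}=\max_{\rho<r<1}
\frac{2\sqrt{\rho(r-\rho)(1-\rho r)^3}}{r\,(1-\rho^2)^2},\qquad
\frac{8\rho}{3\sqrt3}\le C(\kappa)\le\frac8{3\sqrt3}\approx1.54 .
$$
\end{theorem}

Hence the factor $\sqrt\kappa$ in the usual Euclidean estimate for $(CG)$ is
superfluous on intervals. For every $\epsilon\in(0,1)$, a relative error
$\epsilon$ is reached within
$\lceil\frac12\sqrt\kappa\,\ln(4/\epsilon)\rceil$ steps, without knowledge of
$\um$ or $\om$. For GMRES \cite{saad}, which minimizes $\|g(x)\|_2$ over
$x^0+K_N$, the situation is different.

\begin{theorem}\label{thm4}
For every $d\ge2$ and $\epsilon>0$ there is a problem of dimension $2d$ with
$\delta_2(H)\le\epsilon$ on which the GMRES iterates $x^1,\dots,x^{d-1}$ all
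have a relative error of at least $1/\epsilon$.
\end{theorem}

On such a problem, four gradients give $(RPM)$ a relative error of at most
$\epsilon(1+\epsilon)/(1-\epsilon)$ when $\epsilon<1$.

\subsection{Related work}

The monotonicity of the Euclidean error of $(CG)$, and identities equivalent to
(\ref{cgexp}) below, go back to Hestenes and Stiefel \cite{hs}. Greenbaum
\cite{greenbaum} proved that the worst case of $(CG)$ in the norm
$\|\cdot\|_H$ is $\delta_N(H)$. Its reciprocal is given by the formula of
Theorem~\ref{thm3}(a) with $w_c$ replaced by $1$; see also \cite{lt,cls}.
Bounds that compare Lanczos iterates with the best Krylov approximation in the
Euclidean norm contain powers of the condition number \cite{amsel,chen}.
Nemirovskii \cite{nem86} obtained Euclidean estimates without a condition
number for ill-posed problems under source conditions.

For symmetric $H$, a factor $2$ in the number of gradients is easy to get from
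known methods. SYMMLQ \cite{ps} minimizes the Euclidean error over
$x^0+HK_j$, so it does at least as well as the polynomial $1-(1-p)^2$ for
every $p\in\cP_k$ once $j=2k-1$. For positive definite $H$, the error of $(CG)$
is no larger than that of SYMMLQ \cite{eos}. Theorem~\ref{thm1}(b) is thus
close to known facts, and it is included as the counterpart of
Theorem~\ref{thm2}(b). Likewise, the first inequality of
Theorem~\ref{thm3}(b) is a short variation of the standard error estimate for
the Lanczos method \cite{chen}. The other statements appear to be new.

The number $\delta_k(H)$ is the ``ideal GMRES'' value of Greenbaum and
Trefethen \cite{gt}. When all of $H$ is available, such values can be computed
by semidefinite programming \cite{tt}. Estimates for $\delta_k(H)$, for example
from the numerical range \cite{bc}, are normally used to bound residuals. By
Theorem~\ref{thm1}(c), each of them also bounds the error of a method that does
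not know which estimate applies. Hybrid methods \cite{nrt} also learn a
polynomial from Krylov data, but they fit it to one residual vector. Comparing
a candidate with an unknown good one through commutativity, as in
Section~\ref{sec.up}, is a known device in adaptive estimation \cite{gl}.

Lower bounds for classes of matrices with a given spectral range or condition
number are due to Nemirovsky \cite{nem92}; randomized methods are treated in
\cite{dem}. Lemma~\ref{lem1} is a version of Nemirovsky's resisting oracle.
Theorem~\ref{thm2} asks a different question, since each of its hard problems
is easy for a method that has been told the right polynomial.

\section{Analysis}

The proofs are arranged in the following steps:
\begin{enumerate}
\item Section~\ref{sec.up} compares the computed polynomial with the unknown
best one.
\item Section~\ref{sec.cg} expands the error of $(CG)$ in its residuals.
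\item Section~\ref{sec.pairs} shows when two problems cannot be told apart, and
Section~\ref{sec.low} constructs such pairs.
\item Section~\ref{sec.exact} determines the worst case of $(CG)$, and
Section~\ref{sec.gmres} treats GMRES.
\end{enumerate}
After a shift of the variable, $x^0=0$ and $r^0=b=Hx^*$. Since
$Hv=g(v)-g(0)$, the vectors $b,Hb,\dots,H^{N-1}b$ are obtained from $N$
gradients. For $p\in\cP_j$ and $q(\lambda)=(1-p(\lambda))/\lambda$,
\begin{equation}\label{inK}
x^*-p(H)x^*=q(H)b\in K_j .
\end{equation}

\subsection{Comparison with the unknown best polynomial}\label{sec.up}

First the gradients are counted. For $v\in K_k$ and $p\in\cP_k$, the vector
$p(H)v$ is a known combination of $b,\dots,H^{2k-1}b$. So $(RPM)$ needs $2k$
gradients. The objective of $(CPM)$ is
$$
\max\{u^Tp(H)v : u,v\in K_k,\ \|u\|_2,\|v\|_2\le1\}.
$$
For symmetric $H$ it depends only on the moments $b^TH^lb$ with
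$0\le l\le3k-2$. For $N=\lceil3k/2\rceil$ one has $3k-2\le2(N-1)$, so each of
these moments is an inner product of two of the vectors $b,\dots,H^{N-1}b$.

Now let $p^*\in\cP_k$ attain $\delta=\delta_k(H)<1$, and put
$$
F:=p^*(H),\qquad v:=(I-F)x^*,\qquad e:=x^*-\hat x=\hat p(H)x^* .
$$
By (\ref{inK}), $v\in K_k$, and $\|v\|\le(1+\delta)\|x^*\|$. The matrices $F$
and $\hat p(H)$ commute, so $(I-F)e=\hat p(H)v$, that is,
\begin{equation}\label{key}
e=Fe+\hat p(H)v .
\end{equation}
The matrix $\hat p(H)$ may have a huge norm. In (\ref{key}), however, it acts
only on a vector of $K_k$, and there it has been tested.

For $(RPM)$, the polynomial $p^*$ is one of the competitors of $\hat p$. Hence
$\|\hat p(H)v\|\le\delta\|v\|$, and (\ref{key}) gives
$$
(1-\delta)\|e\|\le\delta(1+\delta)\|x^*\| .
$$
No property of the norm has been used, so Theorem~\ref{thm1}(c) follows.

For $(CPM)$, the same comparison gives only
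$\|\Pi_k\hat p(H)v\|_2\le\delta\|v\|_2$. The missing component of $e$ is small
for another reason: $\hat x$ and $v$ lie in $K_k$, so
$(I-\Pi_k)e=(I-\Pi_k)x^*=(I-\Pi_k)Fx^*$. Adding this to the projection of
(\ref{key}) yields
$$
e=\Pi_kFe+\big[\,\Pi_k\hat p(H)v+(I-\Pi_k)Fx^*\,\big].
$$
The two terms in brackets are orthogonal. Therefore
\begin{equation}\label{cpm}
(1-\delta)\|e\|_2\le\sqrt{\|\Pi_k\hat p(H)v\|_2^2+\delta^2\|x^*\|_2^2}
\le\sqrt2\,\delta(1+\delta)\|x^*\|_2 ,
\end{equation}
which is Theorem~\ref{thm1}(a).\hfill$\square$

\subsection{The Euclidean error of $(CG)$}\label{sec.cg}

Let $H$ be symmetric positive definite. The iterate $x^j$ of $(CG)$ minimizes
$\|x-x^*\|_H$ over $K_j$ and needs $j+1$ gradients. Let $\nu$ be the first
index with $x^\nu=x^*$. The residuals $r^i=H(x^*-x^i)$, $i<\nu$, are
orthogonal, and the first $j$ of them span $K_j$ \cite{hs}. Put
$$
a_j:=\|x^*-x^j\|_H^2,\qquad \mu_i:=\|r^i\|_2^{-2}.
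$$
The numbers $a_j$ are nonincreasing. Sums below extend only over $i<\nu$.

For $i\le j$, the vector $x^j-x^i\in K_j$ is $H$-orthogonal to $x^*-x^j$, and
so $(x^*-x^i)^TH(x^*-x^j)=a_j$. Thus $(r^i)^T(x^*-x^j)=a_{\max\{i,j\}}$ for all
$i,j$, and
\begin{equation}\label{cgexp}
x^*-x^j=\sum_i\mu_i\,a_{\max\{i,j\}}\,r^i,\qquad
\|x^*-x^j\|_2^2=\sum_i\mu_i\,a_{\max\{i,j\}}^2 .
\end{equation}
In particular the Euclidean error is nonincreasing. Comparing with the case
$j=0$ gives
\begin{equation}\label{normx}
\|x^j\|_2^2=\sum_{i<j}\mu_i(a_i-a_j)^2\le\|x^*\|_2^2
\end{equation}
and, by (\ref{inK}),
\begin{equation}\label{tail}
\sum_{i\ge k}\mu_ia_i^2=\|(I-\Pi_k)x^*\|_2^2\le\delta^2\|x^*\|_2^2 .
\end{equation}

The point $x^*-p^*(H)(x^*-x^{k-1})$ lies in $K_{2k-1}$. Hence
$a_{2k-1}\le\delta^2a_{k-1}\le\delta^2a_i$ for $i<k$. Splitting the second sum
in (\ref{cgexp}) at $i=k$ now shows
$$
\|x^*-x^{2k-1}\|_2^2\le\delta^4\sum_{i<k}\mu_ia_i^2+\sum_{i\ge k}\mu_ia_i^2
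\le(\delta^4+\delta^2)\|x^*\|_2^2 .
$$
This completes the proof of Theorem~\ref{thm1}.\hfill$\square$

\bigskip

Next, let the eigenvalues of $H$ lie in $[\um,\om]$, and let $H_N$ be the
restriction of $\Pi_NH$ to $K_N$. It is self-adjoint with eigenvalues in
$[\um,\om]$. Moreover $H_Nx^N=b$, and $H_N^jb=H^jb$ for $j<N$. Applying
(\ref{inK}) to both $H$ and $H_N$ gives, for every $p\in\cP_N$,
$$
x^*-x^N=p(H)x^*-p(H_N)x^N .
$$
By (\ref{normx}), the relative error is at most $2\max_{[\um,\om]}|p|$. For the
scaled Chebyshev polynomial this maximum is $2\rho^N/(1+\rho^{2N})$, which
proves the first inequality of Theorem~\ref{thm3}(b).

\subsection{Problems that cannot be told apart}\label{sec.pairs}

Consider two pairs $(B,u)$ and $(\tilde B,\tilde u)$, each consisting of a
nonsingular matrix of order at most $d$ and a vector. They are called
{\em $N$-equivalent} if $u,Bu,\dots,B^{N-1}u$ are linearly independent and have
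the same Gram matrix as
$\tilde u,\tilde B\tilde u,\dots,\tilde B^{N-1}\tilde u$.

\begin{lemma}\label{lem1}
Let the pairs be $N$-equivalent and let $n\ge d+N$. For every deterministic
method with $N$ gradients in $\re^n$ there are matrices $Q,\tilde Q$ with
orthonormal columns such that the method returns the same point for the two
problems
$$
H=I+Q(B-I)Q^T,\ \ b=Qu\qquad\hbox{and}\qquad
\tilde H=I+\tilde Q(\tilde B-I)\tilde Q^T,\ \ \tilde b=\tilde Q\tilde u .
$$
\end{lemma}

\noindent{\bf Proof.}
For each pair, orthonormalize the $N$ Krylov vectors by the Gram--Schmidt
process and extend them to an orthonormal basis $e_1,e_2,\dots$. The
coefficients of this process depend only on the Gram matrix. In these bases,
both $u$ and $\tilde u$ equal $\|u\|_2e_1$. Also, for $j<N$, the vectors $Be_j$
and $\tilde Be_j$ are the same combination of $e_1,\dots,e_{j+1}$.

The first $N$ columns $q_1,\dots,q_N$ are common to $Q$ and $\tilde Q$ and are
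chosen while the method runs. When it asks for its $j$-th gradient, at a point
$y^j$, choose a unit vector $q_j$ orthogonal to $y^1,\dots,y^j$ and to
$q_1,\dots,q_{j-1}$. Return
$$
y^j+\sum_{i<j}(q_i^Ty^j)\,Q(B-I)e_i-\|u\|_2\,q_1 .
$$
This expression involves only $q_1,\dots,q_j$, and it is the same for both
pairs. At the end, complete $Q$ and $\tilde Q$ by orthonormal columns
orthogonal to $y^1,\dots,y^N$ and $q_1,\dots,q_N$. All these choices are
possible since $n\ge d+N$. Now $q_i^Ty^j=0$ for all $i\ge j$, so the $j$-th
answer equals both $Hy^j-b$ and $\tilde Hy^j-\tilde b$.\hfill$\square$

\bigskip

The matrix $H$ in Lemma~\ref{lem1} is orthogonally similar to the block
diagonal matrix with blocks $B$ and $I$. Hence $\|x^*\|_2=\|B^{-1}u\|_2$, and
$\|p(H)\|_2=\|p(B)\|_2$ whenever $p(1)=0$.

Symmetric pairs are obtained from divided differences. Given nodes
$0<\theta_0<\dots<\theta_M$, let
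$\omega_i:=1/\prod_{l\ne i}|\theta_i-\theta_l|$. The divided difference of
order $M$ vanishes on polynomials of lower degree, so
$\sum_i(-1)^i\omega_i\theta_i^j=0$ for $0\le j<M$. Define
\begin{equation}\label{pair}
\begin{array}{ll}
B:=\hbox{diag}(\theta_i)_{i\ \rm even},\qquad&
u:=(\sqrt{\omega_i})_{i\ \rm even},\\[3pt]
\tilde B:=\hbox{diag}(\theta_i)_{i\ \rm odd},&
\tilde u:=(\sqrt{\omega_i})_{i\ \rm odd}.
\end{array}
\end{equation}
Then $u^TB^ju=\tilde u^T\tilde B^j\tilde u$ for $j<M$. Let
$N=\lfloor(M+1)/2\rfloor$. Since $2N-2<M$ and each matrix has at least $N$
distinct eigenvalues, the pairs are $N$-equivalent. Here $d+N=M+1$.

\subsection{The lower bounds}\label{sec.low}

For each case of Theorem~\ref{thm2}, $N$-equivalent pairs with $d+N\le4k$ are
constructed below. They depend on a parameter $t\to0$ and have the following
properties, with constants that depend only on $k$:
\begin{enumerate}
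\item[(i)] $\|\tilde B^{-1}\tilde u\|_2=O(t)\,\|B^{-1}u\|_2$.
\item[(ii)] $\|p(B)\|_2=O(t)$ for some $p\in\cP_k$ with $p(1)=0$. In the cases
(a) and (c), the same is true for $\tilde B$ with another such polynomial.
\end{enumerate}
These properties imply the theorem. Indeed, let $y$ be the common output in
Lemma~\ref{lem1}, and let $x^*,\tilde x^*$ be the two solutions. If
$\|y\|_2\le\epsilon\|x^*\|_2$, then the relative error on the first problem is
at least $1-\epsilon$. Otherwise the relative error on the second problem is at
least $\epsilon\|x^*\|_2/\|\tilde x^*\|_2-1$, which by (i) exceeds any given
constant for small $t$. In the case (b) this second possibility is excluded by
the assumption on the method. In all remaining situations, (ii) shows that the
problem in question has $\delta_k\le\epsilon$ for small $t$.

\medskip\noindent{\bf Case (a).}
Use (\ref{pair}) with the $3k-1$ nodes
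$$
\theta_0=t^5,\qquad\theta_1=t^4,\qquad\hbox{and}\qquad
j-t^6,\ \ j,\ \ j+t^6\quad\hbox{for}\ 1\le j\le k-1 .
$$
Then $N=\lfloor(3k-1)/2\rfloor=\lceil3k/2\rceil-1$. The weights $\omega_0$ and
$\omega_1$ are of exact order $t^{-4}$, and all other weights are $O(t^{-12})$.
Thus $\|B^{-1}u\|_2^2\ge\omega_0/\theta_0^2$, which is of order $t^{-14}$,
while
$$
\|\tilde B^{-1}\tilde u\|_2^2=\omega_1/\theta_1^2+O(t^{-12})=O(t^{-12}).
$$
This is (i). The polynomial
$$
p_s(\lambda):=(1-\lambda/s)\prod_{j=1}^{k-1}(1-\lambda/j)
$$
lies in $\cP_k$, vanishes at $s$ and at $1$, and is $O(t^6/s)$ at the nodes
$j$ and $j\pm t^6$. Taking $s=t^5$ for $B$ and $s=t^4$ for $\tilde B$ gives
(ii).

\medskip\noindent{\bf Case (b).}
Add the nodes $j+\frac12$ for $1\le j\le k-1$. There are now $4k-2$ nodes, so
$N=2k-1$. The node $j+\frac12$ has the odd index $4j+1$, and the eigenvalues of
$B$ are $t^5$ and $j\pm t^6$. The estimates for the weights remain valid.
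Hence (i) holds, and (ii) holds for $B$.

\medskip\noindent{\bf Case (c).}
Let $V$ be the space of real polynomials of degree at most $2k-2$, and let
$h(\lambda):=(1-\lambda)^{k-1}$. Each $\phi\in V$ can be written uniquely as
$$
\phi=\phi_1+h\cdot(\alpha+\lambda\phi_2),\qquad
\alpha\in\re,\quad\deg\phi_1\le k-2,\quad\deg\phi_2\le k-2 .
$$
Let $|\cdot|$ denote the Euclidean norm of the coefficient vector. For
$0<t<1$,
$$
\|\phi\|^2:=|\phi_1|^2+t^2\alpha^2+t^6|\phi_2|^2
$$
makes $V$ a Euclidean space, which is identified with $\re^{2k-1}$.

For $s>0$ put $p_s:=(1-\lambda/s)h\in\cP_k$. Let $B_s$ be the multiplication by
$\lambda$ modulo the polynomial $hp_s$, which has degree $2k-1$. The
eigenvalues of $B_s$ are $1$ and $s$. Let $u$ be the constant polynomial $1$.
Then $B_s^ju=\lambda^j$ for $j\le2k-2$, whatever the value of $s$. So all pairs
$(B_s,u)$ are $(2k-1)$-equivalent. Furthermore,
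$$
p_s(B_s)\phi=p_s\phi_1=h\phi_1-\tfrac1s\,h\lambda\phi_1,
\qquad\hbox{and hence}\qquad\|p_s(B_s)\|\le t+t^3/s .
$$
The solution is
$$
B_s^{-1}u=\frac{1-hp_s}{\lambda}=\frac{1-h^2}{\lambda}+\frac{h^2}{s}.
$$
Both $(1-h^2)/\lambda$ and $h^2$ have norm $O(1)$. For $h^2$ one has
$\alpha=h(0)=1$, so $\|h^2\|\ge t$. Take $B:=B_{t^2}$, $\tilde B:=B_1$, and
$\tilde u:=u$. The two solutions have norms at least $1/t-O(1)$ and at most
$O(1)$, respectively. Thus (i) and (ii) hold, and Theorem~\ref{thm2} is
proved.\hfill$\square$

\subsection{The worst case of $(CG)$}\label{sec.exact}

Let $\|x^*\|_2=1$, and let $\sigma_i$ be the squared norm of the component of
$x^*$ in the eigenspace of the eigenvalue $\lambda_i$. Then
$\sum_i\sigma_i=1$. The squared relative error after $N$ steps is
$R^2=\sum_i\sigma_ip(\lambda_i)^2$, where $p$ is any minimizer of
$\sum_i\sigma_i\lambda_ip(\lambda_i)^2$ over $\cP_N$. The minimizers are
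characterized by
$$
\sum_i\sigma_i\lambda_i^{j+1}p(\lambda_i)=0,\qquad1\le j\le N .
$$
Keep $p$ fixed. Together with $\sum_i\sigma_i=1$, these are $N+1$ linear
equations for $\sigma\ge0$, and $R^2$ is linear in $\sigma$. Passing to an
optimal vertex does not decrease $R$ and leaves at most $N+1$ positive weights.
With fewer than $N+1$ positive weights one has $R=0$. So it suffices to
maximize $R$ over positive weights on sets
$\Lambda=\{\lambda_0<\dots<\lambda_N\}$.

By Lagrange interpolation, the values of $p\in\cP_N$ on $\Lambda$ are
restricted only by $\sum_i\ell_ip(\lambda_i)=1$. With
$\tau_i:=\ell_i^2/\sigma_i$ the minimizer is given by
$$
p(\lambda_i)=\frac{\ell_i/(\sigma_i\lambda_i)}{\sum_j\tau_j/\lambda_j},
$$
and therefore
\begin{equation}\label{quad}
\frac1{R^2}=\frac{\big(\sum_i\tau_i/\lambda_i\big)^2}{\sum_i\tau_i/\lambda_i^2}
=\max_{c\in\re}\ \sum_i\tau_i\,\frac{4c(\lambda_i-c)}{\lambda_i^2}.
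\end{equation}
For $0\le c\le\lambda_0$ the last sum equals
$\sum_i\ell_i^2w_c(\lambda_i)^2/\sigma_i$. By the Cauchy--Schwarz inequality it
is at least $G_\Lambda(c)^2$. Thus $1/R\ge\max_cG_\Lambda(c)$.

Equality can be attained. The function $G_\Lambda$ is concave on
$[0,\lambda_0]$, with slope $+\infty$ at $0$ and slope $-\infty$ at
$\lambda_0$. So it has an interior maximizer $\bar c$. Choose
$$
\sigma_i:=|\ell_i|\,w_{\bar c}(\lambda_i)/G_\Lambda(\bar c).
$$
At $c=\bar c$, the concave quadratic function of $c$ in (\ref{quad}) then has
the value $G_\Lambda(\bar c)^2$ and the derivative
$2G_\Lambda(\bar c)G_\Lambda'(\bar c)=0$. Hence $1/R=G_\Lambda(\bar c)$. These
weights can be realized for every $H$ whose spectrum contains $\Lambda$, and
Theorem~\ref{thm3}(a) follows. The limit in part (b) is computed from this
formula in the Appendix.\hfill$\square$

\subsection{The method GMRES}\label{sec.gmres}

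Let $D$ be a diagonal $d\times d$ matrix with distinct positive diagonal
entries and $\|I-D^2\|_2\le\epsilon$. Let ${\bf1}\in\re^d$ be the vector of
ones. For $\Gamma>0$ put
$$
H:=\begin{pmatrix}D&\Gamma D\\0&-D\end{pmatrix},\qquad
x^*:=\begin{pmatrix}0\\{\bf1}\end{pmatrix},\qquad b:=Hx^* .
$$
Then $H^2=\hbox{diag}(D^2,D^2)$, so $\delta_2(H)\le\epsilon$ for all $\Gamma$.
Split $p\in\cP_N$ into its even part $\phi$ and its odd part $\psi$. Then
$$
p(H)x^*=\begin{pmatrix}\Gamma\psi(D){\bf1}\\(\phi-\psi)(D){\bf1}\end{pmatrix},
\qquad
Hp(H)x^*=\begin{pmatrix}\Gamma D\phi(D){\bf1}\\
-D(\phi-\psi)(D){\bf1}\end{pmatrix}.
$$

Fix $N$ with $1\le N<d$. On the polynomials of degree at most $N$, the
expression $\langle\phi,\psi\rangle:={\bf1}^TD^2\phi(D)\psi(D){\bf1}$ is an
inner product. In its norm, GMRES minimizes
$\|\phi\|^2+\Gamma^{-2}\|\phi-\psi\|^2$. Hence $\psi=P\phi$, where $P$ is the
orthogonal projector onto the odd polynomials. As $\Gamma\to\infty$, $\phi$
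tends to the even polynomial $\phi_\infty\in\cP_N$ of least norm. This
polynomial is orthogonal to $\lambda^j$ for all even $j$ with $2\le j\le N$.

Suppose that $P\phi_\infty=0$. Then $\phi_\infty$ is orthogonal to all of
$\lambda,\dots,\lambda^N$. Being even, it has at most
$\lfloor N/2\rfloor\le N-1$ positive zeros. So there is a polynomial $\chi$ of
degree at most $N-1$ such that $\chi\phi_\infty>0$ on $(0,\infty)$ except at
these zeros. Since $d>N-1$, this gives
$\langle\lambda\chi,\phi_\infty\rangle>0$, a contradiction.

Therefore $P\phi_\infty\ne0$, and
$\|x^*-x^N\|_2\ge\Gamma\|\psi(D){\bf1}\|_2\to\infty$ as $\Gamma\to\infty$. A
single large $\Gamma$ serves for all $N<d$, which proves
Theorem~\ref{thm4}.\hfill$\square$

\subsection{A note on the implementation and on the benchmark}

Once the Krylov data are computed, the subproblems of $(CPM)$ and of the
Euclidean $(RPM)$ are semidefinite programs whose size is independent of $n$.
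If the spectral norm is replaced by the Frobenius norm, they become linear
least squares problems. The spectral norm attained by $\hat p$ is then at most
$\sqrt k\,\delta$, so the bounds of Theorem~\ref{thm1}(a) and (c) grow by at
most a factor $\sqrt k$.

For positive definite $H$ the subproblem can often be skipped. Let
$N=\lceil3k/2\rceil$ and run $N-1$ steps of $(CG)$. Assume that $x^*$ has not
been reached and that
\begin{equation}\label{test}
\sum_{i=k}^{N-1}\mu_i\ \ge\ \sum_{i=0}^{k-1}\mu_i .
\end{equation}
Then $a_{N-1}^2\sum_{i<k}\mu_i\le\sum_{i\ge k}\mu_ia_i^2$. By (\ref{cgexp}) and
(\ref{tail}), the relative error of $x^{N-1}$ is at most $\sqrt2\,\delta$. So
the bound of Theorem~\ref{thm1}(a) remains true if $x^{N-1}$ is returned
whenever (\ref{test}) holds and $(CPM)$ is used otherwise.

Every residual of a point in $K_j$ is an affine combination of
$r^0,\dots,r^j$, so the least squared residual over $K_j$ is
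$1/\sum_{i\le j}\mu_i$. Hence (\ref{test}) holds when
$\delta_{N-k}(H)\le1/\sqrt2$, and in particular when $k\ge\sqrt\kappa$. The
combined method thus differs from $(CG)$ only while the residuals stagnate,
and it keeps the rate $\rho$ of Theorem~\ref{thm3}(b).

Finally, the benchmark $\delta_k(H)$ cannot be replaced by the error of the
best point in $K_k$, that is, by a method tuned to both $H$ and $b$. For any
$N\ge2$, use (\ref{pair}) with the $2N$ nodes $t^2,t,1,2,\dots,2N-2$. Then
$\omega_0$ and $\omega_1$ are of order $1/t$, and the other weights are $O(1)$.
A single gradient step, of length $t^{-2}$ for the first problem and $t^{-1}$
for the second, has relative error $O(\sqrt t)$. Yet (i) holds, so no
deterministic method with $N$ gradients can guarantee a reduction of the error
on all such problems.

\section{Conclusion}

When the Euclidean distance to the solution is to be reduced, knowledge of the
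spectrum is worth exactly a factor $3/2$ in the number of gradients for
symmetric matrices, and a factor $2$ for general matrices. The condition number
plays no role in this comparison. The conjugate gradient method is optimal
among the methods with bounded error, and its worst case is now known for every
spectrum. The results assume exact arithmetic and do not provide a stopping
rule. The lower bounds do not cover randomized methods or, in the nonsymmetric
case, products with $H^T$.

\subsection*{Appendix}

Here the limit in Theorem~\ref{thm3}(b) is derived. The polynomials used are
the classical ones of Bernstein and Szeg\H o \cite{achieser}. Put
$$
\lambda(\zeta):=\tfrac14(\om-\um)\left(\rho+\rho^{-1}-\zeta-\zeta^{-1}\right).
$$
As $\zeta$ runs along the upper unit half circle from $1$ to $-1$,
$\lambda(\zeta)$ increases from $\um$ to $\om$. Also $\lambda(\rho)=0$, and
$r\mapsto c=\lambda(r)$ is a diffeomorphism from $(\rho,1)$ onto $(0,\um)$. For
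$|\zeta|=1$,
$$
\lambda(\zeta)=\frac{\om-\um}{4\rho}\,|1-\rho\zeta|^2,\qquad
\lambda(\zeta)-c=\frac{\om-\um}{4r}\,|1-r\zeta|^2,
$$
and $c=(\om-\um)(r-\rho)(1-\rho r)/(4\rho r)$. Hence
$w_c(\lambda(\zeta))=|\Phi_c(\zeta)|$, where
$$
\Phi_c(\zeta):=\frac{2\sqrt{\rho(r-\rho)(1-\rho r)}}{r}\cdot
\frac{1-r\zeta}{(1-\rho\zeta)^2}.
$$
The number $\gamma(c):=\Phi_c(\rho)$ is the expression maximized in
Theorem~\ref{thm3}(b). Its derivative with respect to $r$ has the sign of
$2\rho-(1-\rho^2)r-2\rho r^2$, which is positive at $r=\rho$ and negative at
$r=1$. So $\gamma$ has an interior maximizer $c^*$, and $\gamma'(c^*)=0$.

For $0<c<\um$ let $S_N(c):=\inf_\Lambda G_\Lambda(c)$, the infimum being taken
over all $\Lambda\subset[\um,\om]$ with $N+1$ points. The first claim is that
\begin{equation}\label{lim}
2\rho^NS_N(c)\to\gamma(c)\qquad\hbox{as}\quad N\to\infty .
\end{equation}
Given $\eta\in(0,1)$, choose a Taylor polynomial $h$ of $\Phi_c$ with
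$|h/\Phi_c-1|\le\eta$ on the closed unit disk. For $N>\deg h$, the equation
$$
P(\lambda(\zeta))=\tfrac12\left(\zeta^{-N}h(\zeta)+\zeta^Nh(1/\zeta)\right)
$$
defines a polynomial $P$ of degree $N$, with
$|P(\lambda(\zeta))|\le|h(\zeta)|$ on the unit circle. For every $\Lambda$ it
follows that
$$
P(0)=\sum_i\ell_iP(\lambda_i)\le(1+\eta)\,G_\Lambda(c).
$$
The polynomial $h$ has no zero in the closed disk and is positive on $[-1,1]$.
Therefore the argument of $\zeta^{-N}h(\zeta)$ moves from $0$ to $-N\pi$ along
the upper half circle. This gives points
$\lambda_i=\lambda(\zeta_i)$ with $\lambda_0<\dots<\lambda_N$ and
$P(\lambda_i)=(-1)^i|h(\zeta_i)|$. Since $\ell_i$ has the sign $(-1)^i$, these
points satisfy $P(0)\ge(1-\eta)G_\Lambda(c)$. Finally
$2\rho^NP(0)\to h(\rho)$, and letting $\eta\to0$ proves (\ref{lim}).

By Theorem~\ref{thm3}(a), $1/E_N\ge S_N(c^*)$, so
$\liminf2\rho^N/E_N\ge\gamma(c^*)$. For the reverse inequality, choose sets
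$\Lambda_N$ such that the concave functions $Z_N:=2\rho^NG_{\Lambda_N}$ satisfy
$Z_N(c^*)\to\gamma(c^*)$. For small $\eta>0$, (\ref{lim}) gives
$\liminf Z_N(c^*\pm\eta)\ge\gamma(c^*\pm\eta)$. By concavity, every limit point
of the sequence $Z_N'(c^*)$ lies between
$$
\frac{\gamma(c^*+\eta)-\gamma(c^*)}\eta\qquad\hbox{and}\qquad
\frac{\gamma(c^*)-\gamma(c^*-\eta)}\eta .
$$
Letting $\eta\to0$ shows that $Z_N'(c^*)\to0$. Using concavity once more,
$$
2\rho^N/E_N\le\max_cZ_N(c)\le Z_N(c^*)+\om\,|Z_N'(c^*)|\ \to\ \gamma(c^*).
$$
Thus $C(\kappa)=1/\gamma(c^*)$.

To bound this number, put $z:=(1-\rho r)/(1-\rho^2)\in(0,1)$. Then
$\gamma=\frac2r\sqrt{z^3(1-z)}$. The maximum of $2\sqrt{z^3(1-z)}$ is
$3\sqrt3/8$, attained at $z=3/4$. Since $r>\rho$, it follows that
$\gamma(c^*)\le3\sqrt3/(8\rho)$. If $\rho>1/3$, the value $z=3/4$ belongs to
$r=(1+3\rho^2)/(4\rho)\in(\rho,1)$, and so $\gamma(c^*)\ge3\sqrt3/8$. If
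$\rho\le1/3$, the choice $r=2\rho$ gives
$$
\gamma(c^*)\ge\frac{(1-2\rho^2)^{3/2}}{(1-\rho^2)^2}\ge(7/9)^{3/2}
>\frac{3\sqrt3}8 .
$$
This completes the proof of Theorem~\ref{thm3}.\hfill$\square$

\end{document}
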